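# Near-Optimal Learning of a Fast Mixing Exogenous Block MDP from One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot reset its environment must discover what it controls from one stream of observations, which also carries time-correlated noise. Levine, Stone and Zhang (2025a) showed that their algorithm STEEL solves this problem for Exogenous Block MDPs (Ex-BMDPs) with deterministic latent dynamics. Suppose there are $n\le N$ controllable states and $A$ actions, the diameter is $D$, the noise mixes in time $\tau$, the target error is $\epsilon$, and $L$ is essentially the log-size of the classifier class. STEEL then takes $\tilde O\big((Nn^2AD+nA\tau+(n^2D+n\tau)/\epsilon)L\big)$ steps.

We obtain the same guarantee, for the same environments, in
$$\tilde O\big((N+nAD)L+n\tau(A+L)+(nD+\tau)L/\epsilon\big)$$
steps, improving all four terms. We also prove a lower bound of $\tilde\Omega(nADL+(nD+\tau)L/\epsilon)$. For $N\le nAD$, the bounds agree up to logarithms when the noise mixes quickly or $\epsilon$ is small. This algorithm takes exponential time. A second algorithm runs in polynomial time with STEEL's training oracle and saves a factor $nD$ in the first term.

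## 1 Introduction

Consider a robot that is left to explore before it is given a task. Its sensors report a few things it can change and many things it cannot. A model of the former would be useful for whatever task comes later, and we would like to learn one with little interaction.

The Ex-BMDP of Efroni et al. (2022) formalizes this goal. Each observation is generated from a small *controllable* state, which responds deterministically to actions, and an *exogenous* state, which follows its own Markov chain. The learner must recover the controllable dynamics, together with an encoder from observations to controllable states.

Levine et al. (2025a) gave the first finite-sample guarantee without resets. Even when $n$ is known up to a constant, their bound is at least cubic in $n$, and it is quartic when the diameter is large. We show that the right dependence is through the product $nD$.

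STEEL obtains labelled data by driving the agent into long cycles, and pays for a new cycle at each discovery. Our algorithm, **SPUR** (**S**ampled **P**lans along **U**ncertain **R**outes), explores without certified labels. It draws complete models that fit the data and visits the transitions they know least about. The analysis shows that either many models lose weight or the agent crosses poorly known transitions of the true environment. Cycles are used only to certify candidate models.

Our contributions are (1) the improved upper bound, (2) a polynomial-time algorithm that also improves on STEEL, and (3) a lower bound showing that SPUR is near-optimal in the fast mixing regime.

## 2 Related Works

### 2.1 Representation Learning for Ex-BMDPs

Efroni et al. (2022) use episodic resets, and Mhammedi et al. (2024) use a simulator. Lamb et al. (2023) and Levine et al. (2024) treat a single trajectory without finite-sample bounds. Later work studies offline action-free data (Levine et al., 2025b; Rudolph et al., 2026), or a known split between the two factors (Maran et al., 2026). To our knowledge, STEEL has the best published bound in our setting.

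| | Dynamics | Dynamics (mixing) | Encoder | Encoder (mixing) | Polynomial time with oracle |
|---|---|---|---|---|---|
| STEEL | $Nn^2ADL$ | $nA\tau L$ | $n^2DL/\epsilon$ | $n\tau L/\epsilon$ | yes |
| Theorem 1 | $(N+nAD)L$ | $n\tau(A+L)$ | $nDL/\epsilon$ | $\tau L/\epsilon$ | no |
| Theorem 2 | $NnAL$ | $nA\tau L$ | $nDL/\epsilon$ | $n\tau L/\epsilon$ | yes |
| Theorem 3 (lower bound) | $nADL$ | – | $nDL/\epsilon$ | $\tau L/\epsilon$ | |

*Table 1: Each bound is the sum of its row, up to logarithmic factors.*

### 2.2 Exploration of Automata and Other Sources of Techniques

Our subroutines Survey and Locate adapt STEEL's CycleFind, including its period test and its use of classifiers to compare states. Repeated action sequences were used earlier to learn noisy automata (Dean et al., 1995) and to map unlabelled graphs (Bender et al., 2002).

The exploration phase builds on multiplicative weights (Littlestone and Warmuth, 1994), planning in a sampled model (Osband et al., 2013), and the visit-count arguments of optimistic exploration (Jaksch et al., 2010). The polynomial-time algorithm merges components as in path-based search (Gabow, 2000). Its encoder combines a smallest-last ordering (Matula and Beck, 1983) with the halving scheme of Blum et al. (2017). Tree-shaped hard instances also appear in Jaksch et al. (2010).

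## 3 Notation and Assumptions

We use the model of Levine et al. (2025a).

- **Dynamics.** The controllable state follows $s_{t+1}=T(s_t,a_t)$ from an arbitrary start. The exogenous state $e_t$ is a Markov chain unaffected by actions. The agent sees $x_t\sim\mathcal Q(s_t,e_t)$, and some map $\phi^*:\mathcal X\to\mathcal S$ satisfies $\phi^*(x_t)=s_t$. There are no resets.
- **Size.** Let $n=|\mathcal S|$ and $A=|\mathcal A|$. A bound $N\ge n$ is known. Every state can reach every other within $D$ steps, where $1\le D\le n$. Neither $n$ nor $D$ is known.
- **Mixing.** The exogenous chain is irreducible and aperiodic, with stationary law $\pi$. From any start it is within total variation $1/4$ of $\pi$ after $\tau$ steps, for a known integer $\tau\ge1$. Write $\tau(\eta)=\tau\lceil\log_2(1/\eta)\rceil$. Let $P_s$ be the law of $x\sim\mathcal Q(s,e)$ with $e\sim\pi$, and abbreviate $P_s(f(x)=1)$ to $P_s(f)$.
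- **Realizability.** A known finite class $\mathcal F$ of maps $\mathcal X\to\{0,1\}$ contains $x\mapsto\mathbf 1[\phi^*(x)=s]$ for each $s$. These $n$ classifiers are *disjoint*: no two equal 1 at the same point.
- **Oracle.** A classifier *separates* two datasets if it is 1 on the first and 0 on the second. The training oracle returns a separating $f\in\mathcal F$ whenever one exists.
- **Goal.** An output $(\mathcal S',T',\phi')$ is *$\epsilon$-correct* if some bijection $\sigma:\mathcal S\to\mathcal S'$ satisfies, for all $s$ and $a$,
$$T'(\sigma(s),a)=\sigma(T(s,a))\qquad\text{and}\qquad P_s\big(\phi'(x)\ne\sigma(s)\big)\le\epsilon .$$
- **General notation.** Let $\epsilon,\delta\in(0,1)$ and $L=\ln(2NA|\mathcal F|/\delta)$. An *edge* is a pair $(s,a)$. A *loop* is a nonempty action word that returns the current state to itself. We fix an arbitrary action $a_0$.

## 4 Algorithm

Appendix A specifies the algorithms, and Appendix B contains the proofs.

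**Theorem 1.** *With probability at least $1-\delta$, SPUR returns an $\epsilon$-correct output within*
$$O\Big(\big[(N+nAD)L+n\tau(A+L)\big]\log^3(2NA)+\frac{(nD+\tau\log(2/\epsilon))\,L}{\epsilon}\Big)$$
*environment steps.*

SPUR searches over tuples of classifiers. The next algorithm accesses $\mathcal F$ only through the oracle.

**Theorem 2.** *With probability at least $1-\delta$, the algorithm StackMap returns an $\epsilon$-correct output within*
$$O\Big(nA(N+\tau)L+\frac{n\,(D+\tau\log(2n/\epsilon))\,L}{\epsilon}\Big)$$
*environment steps, and in time polynomial in $N,A,\tau,L,1/\epsilon$. Oracle calls and classifier evaluations count as single operations.*

We outline the three phases of SPUR.

**Phase 1: Exploring.** A hypothesis is an automaton with one classifier per state. It predicts its own state from the actions alone, and is discarded when that state's classifier rejects the observation. Time is divided into blocks. Each block waits for the noise to mix and then runs several short plans, each proposed by a randomly drawn hypothesis.

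The main estimate concerns a true edge that has been crossed in $c$ blocks. For *every* surviving hypothesis, the probability that its current classifier accepts can fall by only about $L/c$ along this edge. This requires a union bound over pairs of classifiers only. Hence a hypothesis can lose track of the true state only along a path with $\sum L/c=\Omega(1)$. If it keeps track, it reaches edges that it considers uncertain, and these are also uncertain in the true environment. Since $\sum_c 1/c$ grows logarithmically, these two events occur $\tilde O(nAL)$ times in total.

**Phase 2: Certifying.** Phase 1 needs guesses for $n$ and $D$, so its output must be checked. We turn a walk covering the proposed automaton into a verified loop, repeat the loop, and identify its states. If every action is seen at every identified state, no other state can exist. Only polylogarithmically many checks are made, which is why $N$ enters the bound additively.

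**Phase 3: Training the encoder.** We collect $O(L/\epsilon)$ observations of each state and fit disjoint classifiers. The encoder can then err at $s$ only when the classifier of $s$ rejects. Each classifier therefore needs error $\epsilon$, whereas STEEL asks for $\epsilon/n$.

## 5 Lower Bound

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n\ge C$, $A\ge2$, $4\log_2n\le D\le n$, $\tau\ge1$, $\epsilon\le1/64$ and $\Lambda\ge C\ln(nA)$. There is a class $\mathcal F$ with $\ln|\mathcal F|\le\Lambda$, and a family of environments realized by it, each with at most $n$ states, diameter at most $D$ and mixing time at most $\tau$, such that the following holds. If an algorithm is $\epsilon$-correct with probability at least $0.9$ on every member, then on some member, with probability at least $1/2$, it takes at least*
$$\frac1C\left(\frac{nAD\Lambda}{\ln(nA\Lambda)}+\frac{(nD+\tau)\Lambda}{\epsilon}\right)$$
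*steps.*

**Corollary 4.** *In the range of Theorem 3, let $\delta=0.1$ and $n\le N\le nAD$. Suppose that $\tau\le D\min(A,\Lambda)$ or that $\epsilon\le\min(1,\Lambda/A)/n$. Then the minimax number of steps, over classes with $\ln|\mathcal F|\le\Lambda$, is*
$$\tilde\Theta\Big(\Big(nAD+\frac{nD+\tau}{\epsilon}\Big)\Lambda\Big).$$

Indeed, here $L=O(\Lambda)$. The term $n\tau(A+\Lambda)$ is at most $2nAD\Lambda$ in the first case and at most $2\tau\Lambda/\epsilon$ in the second. Similarly, Theorem 2 is optimal up to logarithms when $N$ and $\tau$ are $O(n)$ and $D=\Omega(n)$.

## 6 Limitations and Conclusion

Two terms of Theorem 1 are not matched by our lower bound. The term $NL$ matters only when $N>nAD$. The term $n\tau(A+L)$ matters only when mixing is slow and $\epsilon$ is large, and we do not determine the optimal rate in that regime.

SPUR takes exponential time and must test classifiers for disjointness on $\mathcal X$. We do not know whether its rate is attainable in polynomial time with the oracle. Both algorithms keep STEEL's assumption of deterministic dynamics, and we have not evaluated them experimentally.

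Within the range of Corollary 4, the statistical cost of learning an Ex-BMDP from one trajectory is determined up to logarithmic factors.

## A Full Algorithms

Let $\lambda=\lceil C_0L\rceil$. The constants $C_0$ and $C_1$ are absolute and sufficiently large. Times within a subroutine are measured from the start of the call.

### A.1 Survey, Locate and Certify

These subroutines share a *map*, consisting of named states, recorded edges between them, and one stored batch of $\lambda$ observations per name. A set of named states is *closed* if all $A$ edges out of each member are recorded and stay in the set.

**Survey$(w)$**, for a loop $w$.

1. Let $\Delta$ be the least multiple of $|w|$ that is at least $\tau$. Repeat $w$ for $(\lambda+1)\Delta$ steps.
2. For each position $0\le i<|w|$ in turn, form the batch $(x_{i+j\Delta})_{j=1}^{\lambda}$. If the oracle cannot separate it from some stored batch, give the position that batch's name. Otherwise create a name and store the batch.
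3. Record the edges of the loop.

**Locate.**

1. Play $a_0$ for $N+(\lambda+1)(N+\tau)$ steps.
2. For $0\le i<k\le N$, let $X_{k,i}=(x_{N+i+j\Delta_k})_{j=1}^\lambda$, where $\Delta_k$ is the least multiple of $k$ that is at least $\tau$.
3. Let $\kappa$ be the largest $k$ for which the oracle separates $X_{k,0}$ from $\bigcup_{0<i<k}X_{k,i}$. Call Survey$(a_0^\kappa)$.
4. Return the integer $j\in[N,N+\kappa)$ congruent modulo $\kappa$ to the total length of this call.

**Certify$(h)$**, for a strongly connected automaton $h$ with a claimed current state, which is updated as actions are played.

1. Call Locate, and let $s$ be the named state reached.
2. In $h$, build a closed walk $W$ from the current state through every edge, joining the edges by shortest paths. Play $W$ and call Locate, which returns $j$.
3. If $s$ is not on the cycle just found, reject. Otherwise play the word $a_0^i$, $i<N$, that leads to $s$, and call Survey$(Wa_0^{j+i})$.
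4. Accept if the map is closed, and reject otherwise.

### A.2 Explore$(m,d)$

A *hypothesis* $h$ consists of:

- a state set $V=\{1,\dots,k\}$ with $k\le m$, and an initial state;
- a map $T_h:V\times\mathcal A\to V$ under which every state reaches every other within $d$ steps;
- pairwise disjoint classifiers $f_v\in\mathcal F$, for $v\in V$.

Let $\mathcal H$ be the set of hypotheses, so that $\ln|\mathcal H|\le(mA+2)\ln m+m\ln|\mathcal F|$. The actions played determine the state $v_t^h$ of $h$ at time $t$. We call $h$ *consistent* if $f_{v^h_t}(x_t)=1$ at all times so far. Set
$$\eta=\frac1{48d},\quad B=\Big\lceil\frac\tau d\Big\rceil,\quad R=\Big\lceil C_1\Big(\frac{mA\lambda}{B}+m\lambda+mA\Big)\ln(2mA)\Big\rceil,\quad b(c)=\frac{\lambda}{c+\lambda}.$$

The call has $R$ *blocks*. Each consists of the wait $a_0^{\tau(\eta)}$ followed by an *active part* made of $B$ *legs*. Let $c_h(v,a)$ be the number of completed blocks in whose active part $h$ crossed $(v,a)$.

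A *route* of $h$ is a walk of at most $d+1$ edges whose source states are distinct. Its *uncertainty* is the sum of $b(c_h(v,a))$ over its edges. Its *residual* is the same sum, omitting the edges that $h$ crosses in the portion of the current active part planned so far. We call $h$ *saturated* if all its routes have residual at most $1/28$. Once saturated, it stays so for the rest of the block.

Start with weight 1 on every hypothesis, and do the following in each block.

1. Plan the legs in order. For each leg, independently draw $h$ with probability proportional to its weight. If $h$ is saturated, leave the leg empty. Otherwise choose a route with residual above $1/28$. The leg is a shortest path in $h$, from its state after the actions planned so far to the start of the route, followed by the route.
2. Execute the whole block.
3. Give weight 0 to inconsistent hypotheses. Halve the weight of those that were saturated at the end of the plan. Then update the counts.

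Abort if all weights vanish. After $R$ blocks, return a consistent hypothesis with the most states.

### A.3 SPUR

Let $G(m,d)=mAd+m\tau(1+A/L)$ and $\beta_0=N+G(1,1)$.

**Phases 1 and 2.** For $\beta=\beta_0,2\beta_0,4\beta_0,\dots$, go through the powers of two $1\le d<2N$. For each, let $m\le N$ be the largest positive integer with $G(m,d)\le\beta$, and skip $d$ if there is none. Run Explore$(m,d)$ and pass its output, if any, to Certify. Stop at the first acceptance, and take the map as $(\mathcal S',T')$.

**Phase 3.** Choose a loop through all states by joining them with shortest paths. Let $\Delta$ be the least multiple of its length that is at least $\tau(\epsilon/2)$. Repeat the loop, discard the first $\Delta$ steps, and collect $\lceil2\lambda/\epsilon\rceil$ observations of each state at spacing $\Delta$. Choose disjoint classifiers $f_s\in\mathcal F$ such that $f_s$ accepts all the observations of $s$. Let $\phi'(x)$ be the state whose classifier accepts $x$, or an arbitrary state if there is none.

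### A.4 StackMap

**Dynamics.** The map is a union of closed walks, so each of its connected components is strongly connected. Keep the components in a list $K_1,\dots,K_k$, with the agent in $K_k$. Begin with one call to Locate. Until $K_k$ is closed, do the following.

1. Walk within $K_k$ to a state with an unrecorded action $a$. Play $a$ and call Locate, which returns $j$. Remember the word $aa_0^j$ and its two named endpoints as the *link* out of $K_k$.
2. If Locate found a new cycle, append it as $K_{k+1}$.
3. Otherwise the agent is in some $K_i$. Join the links out of $K_i,\dots,K_k$ by shortest recorded paths to form a loop, and Survey it. Replace these components by the resulting merged component.

**Encoder.** Put $\alpha=\epsilon/14$ and $M=\lceil4\lambda/\alpha\rceil$. To *draw* from $s$, play $a_0$ for $\tau(\alpha/(2n))$ steps, take a shortest path to $s$, and keep the last observation.

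1. Make $M$ draws from every state. For each $s$, use the oracle to find $f_s$ separating the draws of $s$ from all the others.
2. Set $U=\mathcal S'$. While $U$ is nonempty, make $M$ fresh draws from each $s\in U$, and count those accepted by some $f_{s'}$ with $s'\in U\setminus\{s\}$. Then remove all states whose count is at most $6M\alpha$.
3. Among the states whose classifiers accept $x$, let $\phi'(x)$ be one that was removed last. If none accepts, output any state.

## B Proofs

We use three elementary lemmas from Appendix C. Probability statements about a subroutine are conditional on the history at the start of the call.

### B.1 Survey, Locate and Certify

Call $h$ *correct* if there is an isomorphism from the true dynamics to those of $h$ that takes the current true state to the current state of $h$.

**Proposition 1.** *Suppose all batches are typical, in the sense of Lemma 3.*

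1. *Names correspond one-to-one to the surveyed states, and all recorded edges are right. Survey$(w)$ takes $O((|w|+\tau)\lambda)$ steps.*
2. *Locate takes $O((N+\tau)\lambda)$ steps and ends on a recorded $a_0$-cycle. From the call's starting state, $a_0^j$ leads to its final state, and $j<2N$.*
3. *Certify takes $O((|W|+N+\tau)\lambda)$ steps. If it accepts, the map is the entire true dynamics. It accepts every correct $h$.*

*Proof.* (1) Each batch of Survey comes from one state. Batches of different states are separable by realizability. Batches of the same state are inseparable by Lemma 3.

(2) After $N$ plays of $a_0$, the agent is on a simple cycle of some length $\kappa^*\le N$. The test passes for $k=\kappa^*$ by realizability. For $k>\kappa^*$, the batches $X_{k,0}$ and $X_{k,\kappa^*}$ have the same sequence of latent states, so the test fails by Lemma 3. Thus $\kappa=\kappa^*$, and the claims follow.

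(3) By (2), the word passed to Survey is a loop at $s$, whatever $h$ is. By reachability, a nonempty closed set of true states is all of $\mathcal S$. If $h$ is correct, then $W$ crosses every true edge and returns to $s$. The second Locate therefore finds the cycle through $s$, and Survey records every edge. ∎

### B.2 Explore

**Proposition 2.** *Explore$(m,d)$ takes $O(G(m,d)L\log(2mA)\log(2d))$ steps. If $m\ge n$ and $d\ge D$, it returns a correct hypothesis, except with probability at most $(nA|\mathcal F|(|\mathcal F|+1)+3)e^{-\lambda}$.*

*Proof.* A leg has at most $2d+1$ steps, so a block has $O((\tau+d)\log(2d))$ steps. The step bound follows from $(\tau+d)/B\le2d$.

Now let $m\ge n$ and $d\ge D$. The true model $h^*$ lies in $\mathcal H$ and is always consistent. Write $c=c_{h^*}$ for the true counts. For a hypothesis $h$, put
$$p_t(h)=P_{s_t}\big(f_{v_t^h}\big).$$
This number is determined by the actions, without reference to the observations. By disjointness, each $s$ has at most one $v$ with $P_s(f_v)>1/2$. We denote it by $g(s)$ when it exists, suppressing the dependence on $h$. Note that $2\eta(2d+1)\le1/8$.

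**Step 1: Two inequalities for all consistent hypotheses.** Fix a true edge $(s,a)$, a classifier $f\in\mathcal F$, and $f'\in\mathcal F\cup\{0\}$. Let $Z_r=1$ if the active part of block $r$ crosses $(s,a)$ and, at the first such time $t$, we have $f(x_t)=1$ and $f'(x_{t+1})=0$. Otherwise let $Z_r=0$.

Condition on the past and on the plan of block $r$. If the plan crosses $(s,a)$, then $Z_r\ge f(x_t)-f'(x_{t+1})$. By Lemma 1, the conditional mean of $Z_r$ is then at least $P_s(f)-P_{T(s,a)}(f')-2\eta$. Lemma 2 and a union bound give, after every block and for all $s,a,f,f'$,
$$c(s,a)\big[P_s(f)-P_{T(s,a)}(f')-2\eta\big]\le2\sum_rZ_r+2\lambda. \tag{1}$$

Let $h$ be consistent. By disjointness, $f_v(x_t)=1$ exactly when $v_t^h=v$. Hence every $Z_r$ vanishes for $f=f_v$ and $f'=f_{T_h(v,a)}$. Since $\min(1,2\lambda/c)\le3b(c)$, we obtain
$$P_s(f_v)-P_{T(s,a)}\big(f_{T_h(v,a)}\big)\le3b(c(s,a))+2\eta\qquad\text{for all }s,v,a. \tag{2}$$

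Next take $f=f_{g(s)}$ and $f'=0$. Then $\sum_rZ_r\le c_h(g(s),a)$, and the bracket in (1) is at least $1/3$. Thus $c(s,a)\le6c_h(g(s),a)+6\lambda$, which gives
$$b\big(c_h(g(s),a)\big)\le7\,b(c(s,a))\qquad\text{whenever }g(s)\text{ exists.} \tag{3}$$

**Step 2: Progress made by one leg.** Call $h$ *ready* at the start of a leg if it is not saturated and $p_t(h)\ge7/8$ at every time from the start of the active part to the start of the leg, inclusive. A true edge is *fresh* if no earlier leg of this block crosses it. The *progress* of a leg is the sum of $b(c(s,a))$ over the distinct fresh edges it crosses.

We claim that a leg drawn from a ready $h$ has progress at least $1/200$. Such an $h$ has positive weight, so (2) and (3) apply. Readiness also gives the following fact.

> $(*)$ If $(s,a)$ is not fresh, then $h$ has already crossed $(g(s),a)$ in this active part, and $P_{T(s,a)}(f_{T_h(g(s),a)})\ge7/8$.

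Re-index time from the start of the leg. Let $s_j$ and $v_j$ be the true and hypothesized states, let $u_j$ be the actions, and let $p_j=P_{s_j}(f_{v_j})$. Then $p_0\ge7/8$. Each state of $h$ is the source of at most two steps of the leg.

*Case 1: some $p_j\le1/2$.* Let $J$ be the first such index, and let $I<J$ be the last index before it with $p_I\ge7/8$. For $I\le j<J$ we have $v_j=g(s_j)$ and $p_{j+1}<7/8$. By $(*)$, the edge $(s_j,u_j)$ is fresh. Summing (2) gives
$$\tfrac38\le p_I-p_J\le3\sum_{j=I}^{J-1}b(c(s_j,u_j))+\tfrac18 .$$
In this range $s_j$ determines $v_j$, so each true edge occurs at most twice. The progress is therefore at least $1/24$.

*Case 2: all $p_j>1/2$.* Then $v_j=g(s_j)$ throughout. Consider the steps of the chosen route that count toward its residual. Their true edges are distinct, because the sources $v_j$ are distinct. They are fresh by $(*)$. By (3), the progress is at least $1/(28\cdot7)>1/200$.

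**Step 3: At the end, every route of $h^*$ has uncertainty at most $1/14$.** Let $\Gamma=2\lambda\ln(1+R/\lambda)$, so that $\sum_{i=0}^{R-1}b(i)\le\Gamma$. An edge contributes to progress at most once per block, and its count then increases. Total progress is therefore at most $nA\Gamma$. By Step 2, at most $200nA\Gamma$ legs draw a ready hypothesis.

Call a block *productive* if ready hypotheses hold at least half the weight at the start of its last leg. The same then holds at the start of all its legs. Let $R_1$ be the number of productive blocks, and let $R_2=R-R_1$. Readiness is determined before each draw, so Lemma 2 applies to the indicators of ready draws and gives
$$R_1B/2\le400nA\Gamma+2\lambda. \tag{4}$$

Let $Y_r$ be the fraction of the total weight lost in block $r$. Condition on the past and on the plan of an unproductive block. At least half the weight lies on hypotheses that are saturated or have $p_t(h)<7/8$ at some active time. Those of the first kind lose at least half their weight. By Lemma 1, each of the second kind becomes inconsistent with probability at least $1/8-\eta\ge1/10$. So $Y_r$ has conditional mean at least $1/20$, and Lemma 2 gives
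$$R_2/20\le2\sum_rY_r+2\lambda. \tag{5}$$

Suppose that some route of $h^*$ ends with uncertainty above $1/14$. Its uncertainty was then above $1/14$ throughout. Whenever $h^*$ is saturated at the end of a plan, that block crosses edges of this route carrying uncertainty at least $1/28$. The route has at most $n$ edges, so this happens at most $28n\Gamma$ times.

The final weight of $h^*$ is thus at least $2^{-28n\Gamma}$. The final total weight is $|\mathcal H|\prod_r(1-Y_r)$, so $\sum_rY_r\le\ln|\mathcal H|+28n\Gamma$. With (4) and (5), this yields
$$R=O\big((mA/B+m)\Gamma+\ln|\mathcal H|\big),$$
with an absolute implied constant. By the definition of $R$, we have $\Gamma=O(\lambda\ln(C_1mA))$. The right side is therefore $O(R\ln C_1/C_1)$, a contradiction for large $C_1$.

**Step 4: Identification.** Fix $h$. By Lemma 1, the probability that $h$ stays consistent while $p_t(h)<7/8$ at the start of all $R$ active parts is at most $0.9^R$. For large $C_1$ we have $|\mathcal H|\,0.9^R\le e^{-\lambda}$. So we may assume that every $h$ that is consistent at the end has $p_t(h)\ge7/8$ at some time $t$.

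Take such an $h$ and $t$, and any true edge $(s,a)$. A shortest path from $s_t$ to $s$, followed by $a$, is a route of $h^*$. Apply the same actions in $h$, starting from $v_t^h$. By (2) and Step 3, each pair $(s',v')$ of true and hypothesized states along the way satisfies
$$P_{s'}(f_{v'})\ge\tfrac78-\tfrac3{14}-\tfrac18>\tfrac12 .$$
Hence $g$ is defined on all of $\mathcal S$, and $g(T(s,a))=T_h(g(s),a)$. Also $g(s_t)=v_t^h$, and this equality persists at later times.

The image of $g$ is closed under $T_h$, and $h$ is strongly connected, so $g$ is onto. Thus every consistent hypothesis has at most $n$ states, and those with exactly $n$ are correct. Since $h^*$ is consistent, the returned hypothesis is correct. The failure probability adds up the events used in (1), (4), (5) and this step. ∎

### B.3 Proof of Theorem 1

**Phases 1 and 2.** Assume that all batches are typical and that Explore succeeds whenever $m\ge n$ and $d\ge D$. By Proposition 1, any accepted map is right, and the current state is known.

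Some tested $d$ lies in $[D,2D)$. Acceptance therefore occurs no later than the first $\beta\ge G(n,2D)$, and this $\beta$ is $O(N+G(n,D))$.

For a given $\beta$, each call to Explore costs $O(\beta L\log^2(2NA))$. Each call to Certify costs $O(\beta L)$, since $|W|\le mA(d+1)+d\le3\beta$ and $\beta\ge N+\tau$. There are $O(\log 2N)$ values of $d$. Summing over $\beta$ gives $O((N+G(n,D))L\log^3(2NA))$ steps, which is the first term of the theorem.

**Phase 3.** The true classifiers are a feasible choice. By Lemma 1, a fixed $f$ with $P_s(f)<1-\epsilon$ accepts all collected observations of $s$ with probability at most $(1-\epsilon/2)^{2\lambda/\epsilon}\le e^{-\lambda}$. Outside these $n|\mathcal F|$ events, $P_s(f_s)\ge1-\epsilon$ for every $s$. By disjointness, $\phi'(x)=s$ whenever $f_s(x)=1$. The loop has length at most $nD$, so the phase costs $O((nD+\tau(\epsilon/2))\lambda/\epsilon)$.

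**Failure probability.** Since $G(n,2D)\le2N^2\beta_0$, only $O(\log^2 2N)$ calls are made up to acceptance or the first failure. The number of bad events involved is therefore bounded by a fixed polynomial in $N$, $A$ and $|\mathcal F|$. Each has probability at most $2|\mathcal F|(3/4)^\lambda$. For large $C_0$, their total probability is at most $\delta$. ∎

### B.4 Proof of Theorem 2

**Dynamics.** Assume that all batches are typical. We maintain two invariants:

- Every named state has its $a_0$-edge recorded.
- The components are exactly $K_1,\dots,K_k$, and for $i<k$ the link out of $K_i$ ends in $K_{i+1}$.

By the first invariant, a cycle found by Locate is either disjoint from the named states or already recorded. In the former case both invariants persist.

In the latter case, the word formed in step 3 is a loop of length at most $3N(k-i+1)$. If a link meets a previously named state after its first step, it follows recorded $a_0$-edges from then on. That state therefore lies in the component where the link ends. Hence the loop avoids $K_1,\dots,K_{i-1}$, and Survey merges exactly $K_i,\dots,K_k$ together with any new states. Each new state lies inside a link and is left by $a_0$. Both invariants again persist.

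A component with a link becomes last in the list only through a merge, and that merge records the link's first edge. So no edge starts two links, and there are at most $nA$ links. Each accounts for one walk of at most $n$ steps, one Locate, and at most $3N$ letters of one surveyed loop. The total cost is $O(nA(N+\tau)\lambda)$. On termination $K_k$ is closed, so it is the whole dynamics.

**Encoder.** By Lemma 1, each draw from $s$ has conditional law within $\alpha/(2n)$ of $P_s$. For each $s$ and $f$, apply Lemma 2 to the errors of $f$, as a classifier for $s$, on the $nM$ training draws. The chosen $f_s$ makes no errors, so
$$1-P_s(f_s)+\sum_{s'\ne s}P_{s'}(f_s)\le\frac{2\lambda}M+\frac\alpha2\le\alpha. \tag{6}$$

Let $r_U(s)$ be the $P_s$-probability that some $f_{s'}$ with $s'\in U\setminus\{s\}$ accepts. Summing (6) over $U$ gives $\sum_{s\in U}r_U(s)\le\alpha|U|$. So at least half of $U$ has $r_U(s)\le2\alpha$. By the second inequality of Lemma 2, these states have counts at most $5M\alpha+\lambda\le6M\alpha$, and they are removed. Thus $|U|$ at least halves in each pass, and at most $3nM$ draws are made overall.

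By the first inequality of Lemma 2, a removed state satisfies $M(r_U(s)-\alpha/2)\le12M\alpha+2\lambda$, so $r_U(s)\le13\alpha$. The encoder errs at $s$ only if $f_s$ rejects, or if the classifier of another state present in that pass accepts. Its error is at most $14\alpha=\epsilon$.

Each draw costs at most $D+\tau(\alpha/(2n))$ steps, which gives the stated bound. The failure probability is bounded as in B.3. All computations are shortest paths, counts, oracle calls and classifier evaluations, and there are polynomially many. ∎

### B.5 Proof of Theorem 3

We prove a lower bound for each of the three terms and use the family that gives the largest.

Let $\ell=\lfloor D/4\rfloor$, and let $k$ be the power of two in $(n/8,n/4]$. The base graph has a path $z_1,\dots,z_\ell$, along which every action advances, leading to the root of a complete binary tree with $k$ leaves. At an internal tree node, two actions lead to the children. All remaining edges, including those out of leaves, lead to $z_1$. The agent starts at $z_1$.

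This graph and its modification below have at most $n$ states, and diameter at most $2(\ell+\log_2k+1)\le D$. In $t$ steps the agent visits leaves at most $t/\ell$ times. Unless specified otherwise, a state emits its own name, and $\mathcal F$ contains the indicator of that name.

**The dynamics term.** Use a single exogenous state. Let $q$ be the least power of two that is at least $30(nA\Lambda)^2$. Put $r=\lfloor\Lambda/(2\ln q)\rfloor$, which is at least 1 for large $C$, and $t=\ell kAr/10$.

In the *null* environment, $z_1$ emits a uniform point of $\mathbb F_q^2$. An *alternative* is given by an edge out of a leaf and a polynomial $\psi$ over $\mathbb F_q$ of degree less than $r$. That edge is redirected to a new state $z_1'$, which has the same successors as $z_1$. The state $z_1'$ emits a uniform point of the graph of $\psi$, and $z_1$ emits a uniform point off it.

Add to $\mathcal F$ the indicators of $\mathbb F_q^2$, of these graphs, and of their complements in $\mathbb F_q^2$. Every environment is then realized, and $|\mathcal F|\le n+1+2q^r\le e^\Lambda$.

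Suppose that, on the null, the algorithm halts within $t$ steps with probability at least $1/2$. Some edge out of a leaf is used at most $t/(\ell kA)=r/10$ times in expectation during those steps. Let $E$ be the event that the algorithm halts within $t$ steps, uses this edge at most $r$ times, and reports the null's number of states. On the null, $\Pr(E)\ge0.5-0.1-0.1=0.3$.

Now redirect this edge and draw $\psi$ uniformly. Generate the emissions of each state in advance. Replacing the first $\lfloor t\rfloor+1$ emissions of $z_1$ by uniform points costs at most $(t+1)/q$ in total variation. The values of $\psi$ at $r$ distinct arguments are independent and uniform. So replacing the first $r$ emissions of $z_1'$ by uniform points costs at most a further $r^2/q$.

After both replacements, $E$ has the same probability as on the null. Since $(t+1+r^2)/q\le0.1$, some alternative has $\Pr(E)\ge0.2$. On that alternative $E$ implies failure, a contradiction. Finally, $t=\Omega(nAD\Lambda/\ln(nA\Lambda))$.

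**The encoder terms.** Now let $r=\lfloor\Lambda/2\rfloor\ge40$ and $\rho=32\epsilon$. Let $\pi$ put mass $1-\rho$ on $0$ and mass $\rho/r$ on each of $1,\dots,r$. The exogenous chain starts from $\pi$. At each step it is redrawn from $\pi$ with probability $\omega$, and otherwise stays put. Both $\omega=1$ and $\omega=\min(1,2/\tau)$ give mixing time at most $\tau$.

Use the base graph, and index its leaves by $(i,y)$ with $1\le i\le k/2$ and $y\in\{0,1\}$. Draw $H=kr/2$ uniform bits $\theta_{i,u}$, for $1\le u\le r$, and set $\theta_{i,0}=0$. In exogenous state $u$, leaf $(i,y)$ emits $(i,u,y\oplus\theta_{i,u})$. For each $\theta$, the leaves partition the set of such triples. Including all their indicators gives $|\mathcal F|\le n+k2^r\le e^\Lambda$.

Only $z_1$ has more than $A$ incoming edges. Every automorphism of the dynamics therefore fixes $z_1$, and hence every state. So a correct $T'$ determines $\sigma$.

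Guess $\theta_{i,u}=0$ exactly when $\phi'$ assigns $(i,u,0)$ to the leaf $(i,0)$. Each wrong guess corresponds to a different misclassified observation, of mass $\rho/r$ under the leaf that emits it. An $\epsilon$-correct output thus yields at most $k\epsilon r/\rho=H/16$ wrong guesses.

Call $\theta_{i,u}$ *revealed* if the agent visits a leaf $(i,y)$ while the exogenous state is $u$. Consider the expected fraction of bits revealed within $t$ steps.

- For $\omega=1$, each leaf visit has $u\ne0$ with probability $\rho$, so the fraction is at most $\rho t/(\ell H)$. Take $t=\ell kr/(40\rho)=\Omega(nD\Lambda/\epsilon)$.
- For $\omega=\min(1,2/\tau)$, counting redraws bounds the fraction by $\rho(1+\omega t)/r$. Take $t=r/(40\rho\omega)=\Omega(\tau\Lambda/\epsilon)$.

In both cases the expectation is at most $1/20$. So with probability at least $0.9$, at least half the bits are unrevealed. Given the transcript and the algorithm's coins, these bits are independent and uniform. By Hoeffding's inequality, the chance of at most $H/16$ wrong guesses is then at most $e^{-9H/64}\le0.1$.

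Averaged over $\theta$, the algorithm therefore halts correctly within $t$ steps with probability at most $0.2$. It fails with probability at most $0.1$. Hence for some $\theta$ it takes more than $t$ steps with probability at least $0.7$. ∎

## C Useful Lemmata

**Lemma 1.** *Suppose that at time $t$ the agent commits to all its actions up to time $t'$. Conditional on the past and on this plan, the law of $x_{t'}$ is within total variation $1/4$ of $P_{s_{t'}}$ if $t'-t\ge\tau$. It is within $\eta$ if $t'-t\ge\tau(\eta)$.*

*Proof.* The plan fixes $s_{t'}$. Given $e_t$, the future of the exogenous chain is independent of the past and the plan. Any two rows of the $\tau$-step kernel are within $1/2$ of each other, so this kernel contracts total variation by a factor of $1/2$. Further transitions and the emission cannot increase the distance. ∎

**Lemma 2.** *Let $Z_1,Z_2,\ldots\in[0,1]$ be adapted to a filtration, with conditional means $\mu_i$. Each of the following holds for all $k$ simultaneously, with probability at least $1-e^{-\lambda}$:*
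$$\sum_{i\le k}\mu_i\le2\sum_{i\le k}Z_i+2\lambda,\qquad\qquad\sum_{i\le k}Z_i\le2\sum_{i\le k}\mu_i+\lambda .$$

*Proof.* On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. So $\exp\sum_{i\le k}(\mu_i/2-Z_i)$ and $\exp\sum_{i\le k}(Z_i-2\mu_i)$ are nonnegative supermartingales starting at 1. By Ville's inequality, each ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. ∎

**Lemma 3.** *Consider a batch of $\lambda$ observations, taken at predetermined times under a committed plan. Suppose the times are at least $\tau$ apart, and the first is at least $\tau$ after the commitment. Let $s^1,\dots,s^\lambda$ be the latent states. Call the batch typical if, whenever some $f\in\mathcal F$ takes a constant value $y$ on it,*
$$\frac1\lambda\sum_{j}P_{s^j}\big(f(x)=y\big)>\frac12 .$$
*The batch is typical except with probability at most $2|\mathcal F|(3/4)^\lambda$. No classifier in $\mathcal F$ separates two typical batches with the same sequence of latent states.*

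*Proof.* Fix $f$ and $y$ for which the average is at most $1/2$. By Lemma 1, $f$ equals $y$ on the whole batch with probability at most $\prod_j\big(P_{s^j}(f(x)=y)+1/4\big)$. By the AM–GM inequality this is at most $(3/4)^\lambda$, and a union bound gives the first claim. A separating $f$ would make the averages for $y=0$ and $y=1$ both exceed $1/2$, although they sum to 1. ∎
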